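# Kernel Hypothesis Testing on Set-valued Data with Few Fourier Features: Matching Bounds for Gaussian Kernels on a Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel tests on set-valued data are usually computed after replacing each set by the average of finitely many Fourier features. We determine how many frequencies this step needs, for Gaussian kernels at both levels and observations in a cube of fixed dimension $d$. There are two populations of distributions whose exact feature averages have the same law for *every* choice of $m$ frequencies. We prove that the supremum of the maximum mean discrepancy over such pairs is $\exp(-\Theta(m^{1+1/d}\log m))$.

For two-sample and independence tests on $N$ sets, with frequencies chosen independently of the data, this gives a threshold of order $(\log N/\log\log N)^{d/(d+1)}$. Fix $\varepsilon\in(0,1/2)$. Below a small multiple of the threshold, no test based on the averages detects all alternatives at distance $N^{-\varepsilon}$. This holds for sufficiently large sets, and for sets of polynomial size if the averages are recorded with slight noise. At a large multiple, an explicit random design of frequencies detects distance $N^{-1/2+\varepsilon}$, provided each set has at least $N$ points.

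## 1 Introduction

Many data sets consist of groups of observations, such as the measurements taken on one patient or the readings of a sensor network in one month. Bellot and van der Schaar [1] model each group as a sample from a latent distribution, which is itself drawn from a *meta-distribution*. They test hypotheses about meta-distributions by applying a second kernel to the kernel mean embeddings of the sets.

For computation, they reduce each embedding to $m$ random Fourier features. Their Lemma 4 bounds the resulting error in each kernel value by about $m^{-1/2}$. With $N$ sets, carrying their null limit through this bound requires $m\gg N^2$. Their experiments use $m=50$, and they report little gain from more. This leaves open how far $m$ can be reduced.

The second level of sampling changes this question. Two distinct distributions on a cube have different characteristic functions at almost every frequency, so one random frequency separates them. Two meta-distributions instead give two *random* characteristic functions, and a test sees only their joint laws at $m$ points. These laws can agree wherever the points are placed. We call such a pair *blind*.

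Throughout, both kernels are Gaussian and the observations lie in $[-1,1]^d$, with $d$ fixed. We make three contributions.

1. We construct blind pairs whose maximum mean discrepancy (MMD) is at least $\exp(-Cm^{1+1/d}\log m)$.
2. We prove a converse that matches up to the constant in the exponent. For each fixed pair with MMD at least $e^{-L}$, a random design with $O((L/\log L)^{d/(d+1)})$ frequencies retains an MMD of $e^{-(1+\varepsilon)L}$, with any prescribed probability below one.
3. We deduce a threshold of order
$$m_N:=(\log N/\log\log N)^{d/(d+1)}$$
for two-sample and independence testing with data-independent frequencies and large sets. Within a constant factor of $m_N$, depending on $\varepsilon$, the detectable distance improves from worse than $N^{-\varepsilon}$ to $N^{-1/2+\varepsilon}$. Theorem 3 gives the precise conditions on set sizes.

The threshold is $o(\log N)$ in every fixed dimension.

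## 2 Background

Let $\mathcal X=[-1,1]^d$. Latent distributions $P_1,\dots,P_N$ on $\mathcal X$ are drawn independently from a meta-distribution $\mathcal M$. The $i$-th set consists of $n_i$ independent draws from $P_i$, with empirical distribution $\hat P_i$. The sizes $n_i$ are deterministic and may differ. We allow $n_i=\infty$, meaning $\hat P_i=P_i$. We write $Pf=\int f\,dP$.

### 2.1 Embeddings and sketches of distributions

We use the kernels of [1] with unit bandwidths:
$$k(x,y)=e^{-|x-y|^2/2},\qquad \mu_P=\int k(x,\cdot)\,dP(x),\qquad K(P,Q)=e^{-\|\mu_P-\mu_Q\|^2/2}.$$
Let $\varphi_P(\omega)=\int e^{i\omega\cdot x}dP(x)$ and $\gamma=\mathcal N(0,I_d)$. Then $\|\mu_P-\mu_Q\|=\|\varphi_P-\varphi_Q\|_{L^2(\gamma)}$. With $\Delta=\mathcal M-\mathcal M'$, define
$$\mathrm{MMD}(\mathcal M,\mathcal M')^2=\iint K(P,Q)\,d\Delta(P)\,d\Delta(Q).$$
The MMD is a metric on meta-distributions [2, 3].

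**Sketches.** An *$m$-sketch* is a map
$$S(P)=\big(\sqrt{w_l}\,\varphi_P(\omega_l)\big)_{l=1}^m\in\mathbb C^m\cong\mathbb R^{2m},\qquad \omega_l\in\mathbb R^d,\quad w_l\in[0,1].$$
The random feature embedding [4, 5] used in [1] is a linear function of an $m$-sketch. We write $K_S(P,Q)=e^{-|S(P)-S(Q)|^2/2}$ and denote the corresponding discrepancy by $\mathrm{MMD}_S$.

A pair $\mathcal M,\mathcal M'$ is *$m$-blind* if, for every $m$-sketch $S$, the vector $S(P)$ has the same law under $\mathcal M$ and $\mathcal M'$.

### 2.2 Hypothesis testing with sketches

A *sketch test* first draws an $m$-sketch $S$ from any distribution, independently of the data. For each set it records
$$Y_i=S(\hat P_i)+\eta g_i.$$
Here the $g_i$ are independent standard Gaussian vectors, and the known number $\eta\in[0,1/2]$ models the recording precision. Exact recording is $\eta=0$. The decision is an arbitrary, possibly randomized, function of $S$ and the records. The test has level $\alpha$ if it rejects with probability at most $\alpha$ under every null distribution.

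Even with the $P_i$ observed exactly, no test detects all alternatives at distance $o(N^{-1/2})$. To see this, put weight $1/2$ on each of two latent distributions and perturb the weights.

### 2.3 Related work

**Non-identifiability.** The closest result is due to Lin [6, Theorem 4.1.4]. He constructs two random probability measures with different laws whose characteristic functions agree in law at each single frequency. This is a $1$-blind pair, so the qualitative phenomenon is his. Our contribution is the size of the largest blind pair as a function of $m$, and its consequences for testing.

Hiding a signed measure behind a homogeneous polynomial is a standard device in Cramér–Wold theory [7, 8]. Finding such a polynomial by counting dimensions is also classical; see, for example, [9].

**Features for ordinary tests.** On unbounded domains, a fixed number of Fourier features can give an inconsistent test [10, 11]. That obstruction uses characteristic functions which agree on an open set, and it cannot occur on a cube. Sufficient feature counts for optimal testing with one level of sampling are given in [11, 12].

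**Features for mean embeddings.** The analyses in [1, 5], and the recent one for distribution regression in [13], bound the error of approximating the embedding or its kernel. Quadrature features [14, 15] improve such bounds. With tensor Gauss–Hermite nodes, the estimate (5) below reaches accuracy $N^{-1/2}$ with order $(\log N/\log\log N)^d$ frequencies. The threshold $m_N$ is the $(d+1)$-th root of this count.

## 3 Hypothesis Tests on Sketched Sets

The lower bounds below apply to all frequencies. The upper bounds use the following design.

**Algorithm.** Given $\varepsilon,\beta\in(0,1)$ and a large number $L$, set
$$t=\frac{\varepsilon}{12},\quad J=\Big\lceil 3\Big(\frac{L}{\log L}\Big)^{\frac1{d+1}}\Big\rceil,\quad R=J^d,\quad \delta=\frac{t}{dR},\quad b=\Big\lceil\frac{\log(1/\beta)}{t}\Big\rceil .$$

1. Take the $R$ nodes of the tensor Gauss–Hermite rule for $\gamma$ with $J$ nodes per axis, together with their quadrature weights.
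2. Add $b$ independent blocks of $R$ frequencies, all with weight one. In each block, every coordinate of the $j$-th frequency is an independent copy of
$$3\sqrt{L/j}\;\xi_\delta,\qquad \xi_\delta:=\frac{\mathsf C}{\delta+\mathsf E},$$
where $\mathsf C$ is standard Cauchy and $\mathsf E$ is an independent standard exponential variable.

The design has $(b+1)R=O((L/\log L)^{d/(d+1)})$ frequencies. The implied constant depends on $d,\varepsilon,\beta$.

### 3.1 The two-sample problem

We observe $N$ sets from each of $\mathcal M$ and $\mathcal M'$, and test $\mathcal H_0:\mathcal M=\mathcal M'$. We first describe what a sketch loses at the population level.

**Theorem 1 (Blind pairs).** *There is a constant $C_d$ such that, for every $m\ge2$, some $m$-blind pair satisfies*
$$\mathrm{MMD}(\mathcal M,\mathcal M')\ge\exp(-C_d\,m^{1+1/d}\log m).$$

The proofs of all results are in the Appendix.

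**Example.** Take $d=1$ and equally spaced points $x_0=0,x_1,x_2,\dots$. Every real linear functional of $S(P)$ has the form $Pu$, where $u$ is a sum of $2m$ exponentials. Whatever the frequencies,
$$\det\big[u(x_{i+j})-u(0)\big]_{0\le i,j\le 2m+1}=0,$$
because this Hankel matrix has rank at most $2m+1$. A pair is therefore blind if the Fourier transform of $\mathcal M-\mathcal M'$ contains this determinant as a factor.

**Theorem 2 (Converse).** *Fix $\varepsilon,\beta\in(0,1)$. For every sufficiently large $L$ there is a random sketch $S$ with at most $C_{d,\varepsilon,\beta}(L/\log L)^{d/(d+1)}$ frequencies such that, for each fixed pair with $\mathrm{MMD}(\mathcal M,\mathcal M')\ge e^{-L}$,*
$$\Pr\big(\mathrm{MMD}_S(\mathcal M,\mathcal M')\ge e^{-(1+\varepsilon)L}\big)\ge1-\beta .$$

The quadrature error bound for the embedding is only about $(J!)^{-1/2}$, which is far larger than $e^{-L}$. The proof expands the outer feature map to order $R$ in this error, leaving a remainder of about $(J!)^{-R/2}$. Each term of the expansion involves fewer than $R$ further frequencies, and the random blocks detect it. The condition $J^{d+1}\log J\asymp L$ gives the exponent $d/(d+1)$.

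**Corollary (Largest blind pair).** *Let $\rho_m$ be the supremum of the MMD over $m$-blind pairs. For fixed $d$, as $m\to\infty$,*
$$\log(1/\rho_m)\asymp m^{1+1/d}\log m .$$

**Theorem 3 (Threshold for two-sample tests).** *Fix $d$, $\alpha,\beta\in(0,1)$, $\varepsilon\in(0,1/2)$ and $B\ge1$. There are $c,C>0$ such that the following holds for all sufficiently large $N$.*

***Necessity.*** *In each case below, there is an alternative with $\mathrm{MMD}\ge N^{-\varepsilon}$ against which every level-$\alpha$ sketch test has power at most $\alpha+1/N$.*

- *(a) $m\le c\,m_N$, any $\eta\in[0,1/2]$, and all set sizes are infinite or exceed a finite bound depending on $N$ and the law of $S$.*
- *(b) $m\le c\,m_N$, $\eta\ge(\log N)^{-B}$, and all set sizes are at least $N^{1/B}$.*
- *(c) $m\le c\,m_N/\log\log N$, $\eta\ge(\log N)^{-B}$, and the set sizes are arbitrary.*

***Sufficiency.*** *Suppose all set sizes are at least $N$, and let $\eta\in[0,1/2]$. Some level-$\alpha$ sketch test with $m\le C\,m_N$ has power at least $1-\beta$ against every alternative with $\mathrm{MMD}\ge N^{-1/2+\varepsilon}$.*

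Case (a) with $\eta=0$ corresponds to the regime of [1], in which set sizes grow sufficiently fast with $N$. The test in the second part is the equally weighted statistic of [1], computed from our frequencies and compared with an explicit threshold.

### 3.2 The independence problem

Now pairs $(P_i,Q_i)$ are drawn independently from $\mathcal M_{PQ}$, and the two sets are sampled independently given the pair. The null hypothesis is $\mathcal M_{PQ}=\mathcal M_P\otimes\mathcal M_Q$. The Hilbert–Schmidt independence criterion (HSIC) [16] is the squared MMD between these two laws for the kernel $K\otimes K$. A sketch test may use a different $m$-sketch on each side.

**Theorem 4 (Threshold for independence tests).** *Both parts of Theorem 3 hold for the independence problem, under the same conditions on $m$, $\eta$ and the set sizes, with $\mathrm{HSIC}^{1/2}$ in place of $\mathrm{MMD}$.*

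### 3.3 Practical remarks

- **Tuning does not remove blind pairs.** One pair defeats all $m$-sketches. With exact sketches, choosing frequencies on a separate training split therefore gives no power against it, provided the test has its level conditionally on that split. Changing the outer kernel does not help either.
- **Landmark features have the same obstruction.** Theorem 1 also holds, with a different pair, for the features $k(\cdot,z_1),\dots,k(\cdot,z_m)$ with arbitrary landmarks. These are multiples of $e^{-|x|^2/2}e^{z_l\cdot x}$, and a fixed real multiplier does not affect the count in Lemma 1.
- **Scope.** The results are asymptotic and worst-case, and the constants depend on $d$. They do not show that $50$ features are too few for any particular data set. The upper bounds concern our design, and we do not claim them for independent Gaussian frequencies.

## 4 Conclusions

For Gaussian kernels on a cube, $m$ Fourier frequencies determine a meta-distribution only to MMD accuracy $\exp(-\Theta(m^{1+1/d}\log m))$, even if the sketch law is known for every choice of frequencies. With large sets and data-independent frequencies, the feature count in [1] can be reduced to order $m_N$ at a cost of $N^\varepsilon$ in separation. Any smaller order loses every polynomial rate. We leave open whether the factor $N^\varepsilon$ can be removed, and what the threshold is for small sets.

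## References

1. A. Bellot and M. van der Schaar. Application of kernel hypothesis testing on set-valued data. arXiv:1907.04081.
2. A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *JMLR*, 2012.
3. A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. *NeurIPS*, 2010.
4. A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
5. D. Lopez-Paz, K. Muandet, B. Schölkopf and I. Tolstikhin. Towards a learning theory of cause-effect inference. *ICML*, 2015.
6. J. Lin. A negative answer to a problem of Aldous on determination of exchangeable sequences. arXiv:1507.00678.
7. C. Bélisle, J.-C. Massé and T. Ransford. When is a probability measure determined by infinitely many projections? *Ann. Probab.*, 1997.
8. J. A. Cuesta-Albertos, R. Fraiman and T. Ransford. A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.*, 2007.
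9. J. Heintz and C.-P. Schnorr. Testing polynomials which are easy to compute. *STOC*, 1980.
10. K. Chwialkowski, A. Ramdas, D. Sejdinovic and A. Gretton. Fast two-sample testing with analytic representations of probability measures. *NeurIPS*, 2015.
11. I. Choi and I. Kim. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.
12. A. Chatalic, M. Letizia, N. Schreuder and L. Rosasco. A scalable Nyström-based kernel two-sample test with permutations. arXiv:2502.13570.
13. Y. Wang, X. Liu and Y. Ding. Scalable and adaptive distribution regression via random features. arXiv:2610.24892.
14. T. Dao, C. De Sa and C. Ré. Gaussian quadrature for kernel features. *NeurIPS*, 2017.
15. M. Mutný and A. Krause. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. *NeurIPS*, 2018.
16. A. Gretton, K. Fukumizu, C. H. Teo, L. Song, B. Schölkopf and A. Smola. A kernel statistical test of independence. *NeurIPS*, 2007.
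17. T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.
18. P. Koosis. *The Logarithmic Integral I.* Cambridge University Press, 1988.

# Appendix

- Section A.1 gives a Gaussian representation of the kernel.
- Section A.2 constructs the blind pairs and proves Theorem 1.
- Section A.3 proves Theorem 2 and the Corollary.
- Section A.4 proves Theorems 3 and 4.

## A Proofs

### A.1 Background

View the complex-valued space $L^2(\gamma)$ as a real Hilbert space with inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$. Let $Z$ be an isonormal Gaussian process on it, and put $G(P)=Z(\varphi_P)$. Then $x\mapsto G(\delta_x)$ has covariance $k$, and
$$K(P,Q)=\mathbb E\,e^{i(G(P)-G(Q))},\qquad \mathrm{MMD}^2=\mathbb E\Big|\int e^{iG(P)}d\Delta(P)\Big|^2. \tag{1}$$
The integral is a Bochner integral in $L^2$ of the Gaussian probability space.

### A.2 Construction of blind pairs

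Let $T_r(v)=\sum_{j=0}^r v^j/j!$ and $q=2m$. Theorem 1 needs only $r=1$. Larger $r$ will handle finite sets.

In this section $J\ge2$ is a grid size, $\Gamma=\{0,\dots,J-1\}^d$, $A=J^d$, and $x_a=a/J$ for $a\in\Gamma$.

**Lemma 1 (An identity valid at all frequencies).** *For $m,r\ge1$, one can choose $J$ with $A\le C_d\,m\log(r+1)$ so that the following holds. There is a nonzero real homogeneous polynomial $\Pi$ of degree $A$ in the variables $(z_a)_{a\in\Gamma\setminus\{0\}}$ that vanishes whenever*
$$z_a=T_r(v_a)-T_r(v_0),\qquad v_a=\sum_{l=1}^q c_l\,\zeta_l^{\,a},\qquad c_l\in\mathbb C,\ \zeta_l\in\mathbb C^d .$$

*Proof.* The homogeneous polynomials of degree $A$ in $A-1$ variables form a space of dimension $\binom{2A-2}{A}\ge2^{A-2}$. The substitution maps this space linearly to real polynomials in $(c_l,\zeta_l)_{l\le q}$ that are symmetric under permutations of $l$. The dimension of the image is at most the number of permutation orbits of the monomials that can occur.

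Such a monomial is $\prod_l c_l^{e_l}\zeta_l^{u_l}$, where $\sum_le_l\le rA$ and $\sum_lu_{l,j}\le rAJ$ for each $j\le d$. Write $u_l=Ju_l'+u_l''$ with $u_l''\in\Gamma$.

Every orbit has a representative in which the $u_l''$ are sorted. There are $\binom{A+q-1}{q}$ sorted lists. The $(d+1)q$ nonnegative integers $e_l,u'_{l,j}$ have sum at most $(d+1)rA$. Hence the number of orbits is at most
$$\binom{A+q-1}{q}\binom{(d+1)(rA+q)}{(d+1)q}\le\big(e(1+rA/q)\big)^{(d+2)q}.$$

Put $y=A/q$ and suppose $y\ge1$. Since $A-2\ge(y-1)q$, this number is below $2^{A-2}$ once
$$(d+2)\big(1+\log(r+1)+\log y\big)<(y-1)\log2 .$$
That holds whenever $y\ge C'_d\log(r+1)$, for a sufficiently large $C_d'$. Take the least such $J$. Then $A\le2^dC_d'q\log(r+1)$, and the linear map has a nonzero kernel. ∎

**Lemma 2 (Covariance on the grid).** *The covariance matrix of $X=(G(\delta_{x_a})-G(\delta_0))_{a\ne0}$ has all its eigenvalues in $[\lambda,2A]$, where $\lambda=(2J)^{-4dJ}$.*

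*Proof.* The trace is at most $2A$, which gives the upper bound.

For the lower bound, first let $d=1$ and $p(z)=\sum_{a<J}b_az^a$ with real $b_a$. Then
$$\sum_{a,a'}b_ab_{a'}k(x_a,x_{a'})=\int|p(e^{i\omega/J})|^2d\gamma(\omega).$$
For $s\in[0,1/J]$, the points $z_j=e^{i(s+j/J)/J}$, $0\le j<J$, are at least $1/(2J^2)$ apart. Parseval's identity and Lagrange interpolation give
$$\sum_ab_a^2\le\max_{|z|=1}|p(z)|^2\le J(4J^2)^{2J-2}\sum_j|p(z_j)|^2 .$$
Integrate over $s$, and use that the density of $\gamma$ exceeds $1/5$ on $[0,1]$. This shows that the least eigenvalue of $[k(x_a,x_{a'})]$ is at least $(2J)^{-4J}$.

For general $d$ the kernel matrix is a $d$-fold tensor power, so its least eigenvalue is at least $\lambda$. Finally, $\sum_{a\ne0}b_aX_a=\sum_ab_aG(\delta_{x_a})$ with $b_0=-\sum_{a\ne0}b_a$. Its variance is therefore at least $\lambda\sum_{a\neq0}b_a^2$. ∎

**Lemma 3 (The pair).** *For $m,r\ge1$ and $A$ as in Lemma 1, there are meta-distributions $\mathcal M,\mathcal M'$ such that $\Delta=\mathcal M-\mathcal M'$ has total variation norm at most one and*
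$$\mathrm{MMD}(\mathcal M,\mathcal M')\ge\exp(-C_dA^{1+1/d}\log A). \tag{2}$$
*Moreover, for all $\omega_1,\dots,\omega_m$, all $v$ in the complex span of the functions $e^{\pm i\omega_l\cdot x}$, and all integers $n\ge1$,*
$$\int\big(P\,T_r(v)\big)^n d\Delta(P)=0,\qquad \int e^{Pv}\,d\Delta(P)=0. \tag{3}$$

*Proof.* **Construction.** Write $\Pi(z)=\sum_\kappa\pi_\kappa z^\kappa$, normalized so that $\sum|\pi_\kappa|=1$. Let $h=A^{-2}$, let $U$ be the uniform law on $[0,h]$, and let $D=(\delta_h-\delta_0)/2$. Their Laplace transforms are
$$\hat U(z)=\frac{e^{hz}-1}{hz},\qquad \hat D(z)=\frac{hz}{2}\,\hat U(z).$$
The signed measure
$$\nu=\sum_\kappa\pi_\kappa\bigotimes_{a\ne0}\big(D^{*\kappa_a}*U^{*(A-\kappa_a)}\big)$$
is supported on $[0,1/A]^{A-1}$. It has norm at most one and total mass zero.

Let $\Delta$ be the image of $\nu$ under the map
$$p\mapsto\delta_0+\sum_{a\neq0}p_a(\delta_{x_a}-\delta_0),$$
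whose values are probability measures. The positive and negative parts of $\Delta$ have equal mass, at most $1/2$. Add the same nonnegative measure to both to obtain probability measures $\mathcal M$ and $\mathcal M'$.

For any complex function $f$ on the grid, with $z_a=f(x_a)-f(0)$,
$$\int e^{Pf}d\Delta(P)=e^{f(0)}\,(h/2)^A\,\Pi(z)\prod_{a\ne0}\hat U(z_a)^A. \tag{4}$$

**Proof of (3).** The values $v(x_a)$ have the form $v_a$ of Lemma 1. By homogeneity, (4) vanishes at $f=sT_r(v)$ for every $s\in\mathbb C$. Taking Taylor coefficients in $s$ gives the first identity.

Next apply Lemma 1 to $sv$, divide by $s^A$, and let $s\to0$. This gives $\Pi\big((v(x_a)-v(0))_a\big)=0$, and (4) yields the second identity.

**Proof of (2).** By (1) and (4),
$$\mathrm{MMD}^2=(h/2)^{2A}\;\mathbb E\Big[\Pi(X)^2\prod_{a\ne0}\Big(\frac{\sin(hX_a/2)}{hX_a/2}\Big)^{2A}\Big].$$
Restrict the expectation to $X\in[-\sqrt\lambda,\sqrt\lambda]^{A-1}$. On this cube the product is at least $(1-h^2/24)^{2A^2}\ge1/2$. By Lemma 2, the density of $X$ there is at least $(4\pi eA)^{-A/2}$.

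The monic Legendre polynomial of degree $j$ has squared norm
$$\frac{2}{2j+1}\,4^j\binom{2j}{j}^{-2}\ge12^{-j}$$
on $[-1,1]$. Expand $\Pi$ in products of these orthogonal polynomials. The coefficients of total degree $A$ are the $\pi_\kappa$, and there are at most $4^A$ of them. Therefore
$$\int_{[-1,1]^{A-1}}\Pi^2\ge12^{-A}\sum_\kappa\pi_\kappa^2\ge48^{-A}.$$
Rescaling the cube multiplies this integral by $\lambda^{A+(A-1)/2}\ge\lambda^{2A}$. Altogether,
$$\mathrm{MMD}^2\ge\tfrac12(2A^2)^{-2A}(4\pi eA)^{-A/2}\,48^{-A}\lambda^{2A}\ge\exp(-C_dAJ\log J).$$
Since $J=A^{1/d}$, this proves (2). ∎

*Proof of Theorem 1.* Take $r=1$, so that $A\le C_dm$. The second identity in (3) shows that the characteristic function of $S(P)$ is the same under $\mathcal M$ and $\mathcal M'$, for every $m$-sketch. The distance bound is (2). ∎

### A.3 The converse

#### A.3.1 Replacing an unknown frequency by a random one

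The proof will find frequencies that witness the discrepancy, but they depend on the unknown pair. The next lemma replaces them by random frequencies, one coordinate at a time. It belongs to the classical theory of logarithmic integrals [18]. We need a multiplicative factor close to one, because the lemma is applied up to $dR$ times.

We use two standard facts [17].

- A subharmonic function on a half-plane that is bounded above, continuous up to the boundary line and nonpositive there is nonpositive everywhere.
- A nonnegative harmonic function $H$ on the upper half-plane satisfies $|\nabla H(x+iy)|\le H(x+iy)/y$. Hence $H(x+iy)\ge e^{-|x|/y}H(iy)$ (Harnack's inequality).

**Lemma 4.** *Let $u:\mathbb C\to\mathbb R$ be continuous, subharmonic and bounded below, with $u(z)\le|\mathrm{Im}\,z|$. For $W>0$, $\delta\in(0,1)$ and $x\in[-W,W]$,*
$$u(x)\le e^{-\delta}\,\mathbb E\,u(W\xi_\delta)+W\big(1+\log(1/\delta)\big).$$

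*Proof.* Let $U(x+iy)=\mathbb E\,u(x+y\mathsf C)$ be the Poisson integral of $u|_{\mathbb R}$. It is bounded, nonpositive and continuous on the closed upper half-plane. Put $v(z)=U(z)+\mathrm{Im}\,z$. By the first fact, $u\le v$ there.

We first show that $v$ is nondecreasing in the vertical direction. Fix $y>0$. On the half-plane $\mathrm{Im}\,z<y/2$, the function $u(z)-v(\bar z+iy)$ is subharmonic and bounded above. On the boundary line it equals $u-v\le0$. It is therefore nonpositive, and in particular
$$u(x')\le U(x'+iy)+y\qquad\text{for all real }x'.$$
Taking Poisson integrals at height $y'$ gives $U(x'+iy')\le U(x'+i(y+y'))+y$. Hence $H=\partial_yv=1+\partial_yU$ is nonnegative and harmonic.

Let $F(y)=e^{-W/y}$ and $s=W/\delta$. Apply Harnack's inequality to $H$ and to $-U$, and then integrate by parts:
$$\begin{aligned}
u(x)&=v(x+is)-\int_0^sH(x+iy)\,dy\\
&\le s+F(s)U(is)-\int_0^sF(y)\big(1+\partial_yU(iy)\big)\,dy\\
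&=\int_0^s(1-F(y))\,dy+\int_0^sU(iy)\,dF(y).
\end{aligned}$$
Since $1-F(y)\le\min(1,W/y)$, the first integral is at most $W(1+\log(1/\delta))$. The substitution $y=W/(\delta+\tau)$ turns the second into
$$\int_0^\infty U\Big(\frac{iW}{\delta+\tau}\Big)e^{-\delta-\tau}d\tau=e^{-\delta}\,\mathbb E\,u(W\xi_\delta).\qquad∎$$

#### A.3.2 The main estimate

We prove a vector-valued statement that covers both testing problems. Let $(P,V)$ be a random pair, where $P$ is a distribution on $\mathcal X$ and $V$ lies in the unit ball of a real separable Hilbert space. With $(P',V')$ an independent copy, define
$$\mathcal D(P,V)^2=\mathbb E\big[\langle V,V'\rangle K(P,P')\big].$$
Define $\mathcal D_S$ in the same way with $K_S$.

**Lemma 5.** *Let $S$ be drawn by the Algorithm, with $L\ge L_0(d,\varepsilon,\beta)$. If $\mathcal D(P,V)\ge e^{-L}$, then $\mathcal D_S(P,V)\ge e^{-(1+\varepsilon)L}$ with probability at least $1-\beta$.*

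*Proof.* The parameters $t,J,R,\delta,b$ are those of the Algorithm. Note that $t<1/12$ and $R\log L=o(L)$.

We write $\|\cdot\|_p$ for the $L^p$ norm over $Z$ of a variable with values in the complexified Hilbert space, and $\mathbb E_{P,V}$ for expectation over $(P,V)$ only. By (1),
$$\mathcal D=\big\|\mathbb E_{P,V}[Ve^{iG(P)}]\big\|_2 .$$

**Step 1: quadrature.** Let $I_j$ denote tensor Lagrange interpolation at the Gauss–Hermite nodes, with $j$ nodes per axis. The rule is exact up to degree $2j-1$ in each coordinate. So the cardinal polynomials $\ell_\omega$ are orthogonal in $L^2(\gamma)$, and their squared norms are the weights $w_\omega$, which sum to one.

In one dimension, the interpolation error for $\omega\mapsto e^{i\omega x}$ is a divided difference times the monic Hermite polynomial $\mathrm{He}_j$. For $|x|\le1$ the divided difference has modulus at most $1/j!$, and $\|\mathrm{He}_j\|_{L^2(\gamma)}=\sqrt{j!}$. The function and its interpolant both have norm one. Telescoping over the coordinates and averaging over $x\sim P$ gives
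$$\|\varphi_P-I_j\varphi_P\|_{L^2(\gamma)}\le d/\sqrt{j!}. \tag{5}$$

The one-dimensional rule does not overestimate any even moment, because its error is a positive multiple of a derivative of order $2j$. Hence $\sum_\omega w_\omega e^{|\omega|^2/4}\le\int e^{|\omega|^2/4}d\gamma=2^{d/2}$, and so
$$w_\omega\le2^{d/2}e^{-|\omega|^2/4}. \tag{6}$$

Set $G_j(P)=Z(I_j\varphi_P)$. With $c_\omega=Z(\ell_\omega)+iZ(i\ell_\omega)$,
$$G_j(P)=\tfrac12\sum_\omega\big(\bar c_\omega\,\varphi_P(\omega)+c_\omega\,\varphi_P(-\omega)\big).$$
Let $J'=\lceil L\rceil$, which exceeds $J$ for large $L$. By (6), we can write
$$G_{J'}(P)-G_J(P)=\sum_{l}a_l\,\varphi_P(\theta_l),\qquad \|a_l\|_p\le C_d\sqrt p\;e^{-|\theta_l|^2/8}\quad(p\ge2). \tag{7}$$
The sum has at most $4J'^d$ terms, with deterministic frequencies $\theta_l$ and complex Gaussian coefficients $a_l$.

**Step 2: a witness with fewer than $R$ frequencies.** For $0\le r<R$ and $\omega=(\omega_1,\dots,\omega_r)\in(\mathbb R^d)^r$, define
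$$\Theta_r(\omega)=\mathbb E_{P,V}\Big[V\,e^{iG_J(P)}\prod_{j=1}^r\varphi_P(\omega_j)\Big].$$
This function is symmetric in $\omega_1,\dots,\omega_r$. For every realization of $Z$ its norm is at most one.

In the formula for $\mathcal D$, replace $G$ by $G_{J'}$. By (5), this costs at most $d/\sqrt{J'!}\le e^{-2L}$.

Next expand $e^{i(G_{J'}-G_J)}$ through degree $R-1$. The variable $G_{J'}(P)-G_J(P)$ is a real centered Gaussian with standard deviation at most $2d/\sqrt{J!}$. The remainder therefore has $L^2$ norm at most
$$\frac{\sqrt{(2R-1)!!}}{R!}\Big(\frac{2d}{\sqrt{J!}}\Big)^R\le\sqrt2\Big(\frac{2d}{\sqrt{J!}}\Big)^R\le e^{-2L}.$$
The last inequality holds for large $L$ because
$$\tfrac12RJ\log J\ge(1-o(1))\frac{3^{d+1}}{2(d+1)}L\qquad\text{and}\qquad\frac{3^{d+1}}{2(d+1)}\ge\frac94 .$$
Substituting (7), we obtain
$$\tfrac12e^{-L}\le\sum_{r<R}\ \sum_{l_1,\dots,l_r}\big\|a_{l_1}\cdots a_{l_r}\,\Theta_r(\theta_{l_1},\dots,\theta_{l_r})\big\|_2 .$$

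By Hölder's inequality, each term is at most
$$\prod_j\|a_{l_j}\|_{2r/t}\cdot\|\Theta_r\|_{2/(1-t)} .$$
The pointwise bound on $\Theta_r$ gives $\|\Theta_r\|_{2/(1-t)}\le\|\Theta_r\|_2^{1-t}$. The number of terms and the factors $(C_d\sqrt{2r/t})^r$ together contribute $e^{O(R\log L)}=e^{o(L)}$. Hence, for large $L$, there are $r<R$ and a deterministic $\omega^*$ with
$$e^{-\sum_j|\omega_j^*|^2/8}\,\|\Theta_r(\omega^*)\|_2^{1-t}\ge e^{-(1+t)L}.$$
Both factors are at most one, so $\sum_j|\omega^*_j|^2\le9L$. After sorting the $\omega_j^*$ by decreasing length,
$$\|\Theta_r(\omega^*)\|_2\ge e^{-(1+3t)L},\qquad|\omega_j^*|\le3\sqrt{L/j}. \tag{8}$$

**Step 3: a random block is also a witness.** Put
$$u(\omega)=\max\{\log\|\Theta_r(\omega)\|_2,\ -(1+8t)L\}.$$
Fix all but one of the $dr$ scalar coordinates at real values. In the remaining coordinate $z$, the function $\Theta_r$ is entire with values in a Hilbert space. Its norm is at most $e^{|\mathrm{Im}z|}$, because $\mathcal X=[-1,1]^d$. The logarithm of the norm of such a function is subharmonic, so $u$ satisfies the hypotheses of Lemma 4 in that coordinate.

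Let $\omega$ consist of the first $r$ frequencies of one random block. Apply Lemma 4 to each coordinate in turn. Using (8), $u\le0$ on real arguments, $dr\delta\le t$ and $\sum_{j\le R}j^{-1/2}\le2\sqrt R$, we get
$$-(1+3t)L\le u(\omega^*)\le e^{-t}\,\mathbb E\,u(\omega)+6d\sqrt{LR}\,\big(1+\log(1/\delta)\big).$$
The last term is $o(L)$. So for large $L$,
$$\mathbb E[-u(\omega)]\le e^t(1+4t)L\le(1+6t)L .$$
By Markov's inequality, $u(\omega)=-(1+8t)L$ with probability at most $(1+6t)/(1+8t)\le1-t$. The blocks are independent. With probability at least $1-(1-t)^b\ge1-\beta$, one of them therefore satisfies
$$\|\Theta_r(\omega)\|_2\ge e^{-(1+8t)L}. \tag{9}$$

**Step 4: the outer kernel detects the witness.** Fix a sketch for which (9) holds. Write $S=(S_0,s)$, where $S_0$ is the quadrature part and $s(P)\in[-1,1]^{2bR}$ lists the real and imaginary parts of the other coordinates. By Step 1,
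$$\mathbb E\,e^{i(G_J(P)-G_J(P'))}=e^{-|S_0(P)-S_0(P')|^2/2}.$$
For a multi-index $\nu$, define
$$\psi_\nu(s)=e^{-|s|^2/2}\frac{s^\nu}{\sqrt{\nu!}},\qquad f_\nu=\mathbb E_{P,V}\big[Ve^{iG_J(P)}\psi_\nu(s(P))\big].$$
Since $e^{-|s-s'|^2/2}=\sum_\nu\psi_\nu(s)\psi_\nu(s')$, we have $\mathcal D_S^2=\sum_\nu\|f_\nu\|_2^2$. Also $\|f_\nu\|_2\le(\nu!)^{-1/2}$. Combining the two bounds,
$$\|f_\nu\|_2\le\mathcal D_S^{1-t}(\nu!)^{-t/2}.$$

For $\kappa\in\{0,1\}^{2bR}$, expanding $e^{|s|^2/2}$ gives
$$s^\kappa=\sum_\nu\frac{\sqrt{(\kappa+2\nu)!}}{2^{|\nu|}\,\nu!}\,\psi_{\kappa+2\nu}(s).$$
The coefficient of $\psi_{\kappa+2\nu}$ is at most $\prod_j\sqrt{2\nu_j+1}$. Therefore
$$\big\|\mathbb E_{P,V}[Ve^{iG_J(P)}s(P)^\kappa]\big\|_2\le C_t^{2bR}\,\mathcal D_S^{1-t},\qquad C_t=\sum_{j\ge0}\frac{\sqrt{2j+1}}{((2j)!)^{t/2}}<\infty .$$

The product $\prod_{j\le r}\varphi_P(\omega_j)$ is a sum of $2^r$ such monomials, with coefficients of modulus one. With (9), this gives, for large $L$,
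$$\mathcal D_S^{1-t}\ge2^{-R}C_t^{-2bR}e^{-(1+8t)L}\ge e^{-(1+9t)L}.$$
Finally, $(1+9t)/(1-t)\le1+12t=1+\varepsilon$. ∎

*Proof of Theorem 2.* Let $V$ be a fair sign. Draw $P\sim\mathcal M$ if $V=1$, and $P\sim\mathcal M'$ otherwise. Then $\mathcal D=\mathrm{MMD}/2$ and $\mathcal D_S=\mathrm{MMD}_S/2$. Apply Lemma 5 with parameters $L+1$ and $\varepsilon/2$. ∎

*Proof of the Corollary.* Theorem 1 gives the lower bound on $\rho_m$.

For the upper bound, apply Theorem 2 with $\varepsilon=\beta=1/2$ and $L=c_d\,m^{1+1/d}\log m$. If $c_d$ is small and $m$ is large, the sketch has at most $m$ frequencies. An $m$-blind pair has $\mathrm{MMD}_S=0$ for every such sketch, so its MMD is less than $e^{-L}$. ∎

### A.4 Consequences for tests

#### A.4.1 Necessity in Theorem 3

Use the pair of Lemma 3, with

- $r=1$ in case (a),
- $r=\lceil3B\rceil$ in case (b),
- $r=\lceil(\log N)^{2B+3}\rceil$ in case (c).

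In each case $A\le C_{d,B}\,c\,m_N$. Since $m_N^{1+1/d}\log m_N\le\log N$, the bound (2) gives $\mathrm{MMD}\ge2N^{-\varepsilon}$ for small $c$ and large $N$.

Let $\tau_n(S)$ be the total variation distance between the laws of one record under $\mathcal M$ and under $\mathcal M'$, for a set of size $n$. It suffices to show $\mathbb E\,\tau_n(S)\le N^{-2}$ for every permitted $n$. The laws of the whole experiment under $(\mathcal M,\mathcal M)$ and $(\mathcal M,\mathcal M')$ then differ by at most $1/N$.

By (3), $\tau_\infty(S)=0$. For finite $n$, write $F(x)=S(\delta_x)\in\mathbb R^{2m}$.

**Cases (b) and (c).** For $\xi\in\mathbb R^{2m}$, let $v(x)=i\langle\xi,F(x)\rangle/n$. The characteristic functions of $S(\hat P)$ under the two meta-distributions differ by
$$\chi(\xi)=\int(Pe^v)^n\,d\Delta(P).$$
The function $v$ is purely imaginary and $|F|\le\sqrt m$. Hence
$$|e^v-T_r(v)|\le\frac{\theta}{n},\qquad \theta:=\frac{(\sqrt m\,|\xi|)^{r+1}}{n^r(r+1)!}.$$
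If $\theta\le1$, then (3) gives $|\chi(\xi)|\le(1+\theta/n)^n-1\le2\theta$. If $\theta>1$, the bound $|\chi(\xi)|\le2\theta$ is trivial.

A standard Gaussian vector $g\in\mathbb R^{2m}$ satisfies $\mathbb E|g|^{r+1}\le(2m+r+1)^{(r+1)/2}$. By Fourier inversion, the densities of the two records therefore differ pointwise by at most
$$(2\pi)^{-2m}\int2\theta\,e^{-\eta^2|\xi|^2/2}\,d\xi\le\eta^{-2m}\,n^{-r}\Big(\frac{5m}{\eta\sqrt r}\Big)^{r+1}.$$
Each record lies in $[-1-\log N,\,1+\log N]^{2m}$, except with probability at most $4me^{-(\log N)^2/2}$. Thus
$$\tau_n(S)\le\Big(\frac{2+2\log N}{\eta}\Big)^{2m}n^{-r}\Big(\frac{5m}{\eta\sqrt r}\Big)^{r+1}+4me^{-(\log N)^2/2}.$$

The first factor is $N^{o(1)}$, because $m\log\log N=o(\log N)$. In case (b), $n^{-r}\le N^{-3}$ and the third factor is at most polylogarithmic in $N$. In case (c), $5m/(\eta\sqrt r)\le1/e$ for large $N$, so the third factor is at most $N^{-3}$. In both cases $\tau_n(S)\le N^{-2}$ for large $N$, uniformly in $S$.

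**Case (a).** Adding noise cannot increase total variation, so assume $\eta=0$. We modify the pair to smooth the law of the sketch. Under both meta-distributions, replace $P$ by
$$\tilde P=(1-s)P+\frac sq\sum_{j=1}^q\delta_{y_j},\qquad q=2m,\quad s=\mathrm{MMD}/8,$$
where $y_1,\dots,y_q$ are independent, uniform on $\mathcal X$, and independent of $P$. The new pair is still $m$-blind. Since $\|K(\tilde P,\cdot)-K(P,\cdot)\|\le\|\mu_{\tilde P}-\mu_P\|\le2s$, its MMD is at least half the original one.

Fix $S$. We claim that, under either meta-distribution, the law of the empirical sketch converges in total variation to the law of $S(\tilde P)$ as $n\to\infty$.

Condition on $P$, on the mixture component of each observation, and on the observations drawn from $P$. All of these are independent of $y=(y_1,\dots,y_q)$. The empirical sketch is then a function of $y$ of the form
$$\Phi_n(y)=v_n+\sum_js_{n,j}F(y_j).$$
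By the law of large numbers, $\Phi_n$ almost surely converges in $C^1$ to
$$\Phi(y)=(1-s)S(P)+\frac sq\sum_jF(y_j).$$
All these maps take values in the affine hull of $F(\mathcal X)$. If that hull is a point, the claim is trivial.

Otherwise, the ranges of the derivatives $DF(x)$ span the direction space of the hull, whose dimension is at most $q$. So $D\Phi$ is onto this space at some $y$, and by analyticity at almost every $y$.

On a small ball around such a point, append linear coordinates to $\Phi$ to obtain a diffeomorphism. The same coordinates make $\Phi_n$ a diffeomorphism for large $n$. By change of variables and Scheffé's lemma, the images of the uniform measure on the ball converge in total variation. This convergence persists when the appended coordinates are dropped.

Finitely many disjoint such balls cover all of $\mathcal X^q$ but a set of arbitrarily small measure. This proves the claim conditionally, and dominated convergence removes the conditioning.

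The two limit laws coincide by blindness, so $\tau_n(S)\to0$ for every $S$. By dominated convergence again, $\mathbb E\,\tau_n(S)\le N^{-2}$ for all sufficiently large $n$. ∎

#### A.4.2 Sufficiency in Theorem 3

Draw $S$ from Theorem 2, with $L=(1/2-\varepsilon)\log N$ and failure probability $\beta/2$. Then $m\le Cm_N$. For any alternative with $\mathrm{MMD}\ge N^{-1/2+\varepsilon}$, we have $\mathrm{MMD}_S\ge N^{-1/2+\varepsilon/2}$ with probability at least $1-\beta/2$.

Let $\Psi$ be the feature map of the Gaussian kernel on $\mathbb R^{2m}$ with squared bandwidth $\sigma^2=1-2\eta^2\ge1/2$. It has norm one and is $\sqrt2$-Lipschitz. For independent standard Gaussian vectors $g,g'$,
$$\mathbb E\big\langle\Psi(S(P)+\eta g),\Psi(S(Q)+\eta g')\big\rangle=\sigma^{2m}K_S(P,Q). \tag{10}$$
With $Y_i$ and $Y_i'$ the records of the two samples, use the statistic
$$\hat T=\Big\|\frac1N\sum_i\Psi(Y_i)-\frac1N\sum_i\Psi(Y_i')\Big\|.$$

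Condition on $S$. Since $\mathbb E|S(\hat P_i)-S(P_i)|\le\sqrt{m/N}$, replacing all empirical sketches by exact ones changes $\hat T$ by at most $2\sqrt{2m/N}$ in expectation. Each resulting average is within $N^{-1/2}$ of its mean in expectation. By (10),
$$\mathbb E\big[\,|\hat T-\sigma^m\mathrm{MMD}_S|\ \big|\ S\big]\le9\sqrt{m/N}. \tag{11}$$

Reject when $\hat T>9\alpha^{-1}\sqrt{m/N}$. By Markov's inequality the level is at most $\alpha$.

Since $m=o(\log N)$, we have $\sigma^m\ge2^{-m/2}=N^{-o(1)}$. For large $N$, it follows that
$$\sigma^mN^{-1/2+\varepsilon/2}>9\big(\alpha^{-1}+2\beta^{-1}\big)\sqrt{m/N}.$$
On the event $\mathrm{MMD}_S\ge N^{-1/2+\varepsilon/2}$, Markov's inequality and (11) then bound the acceptance probability by $\beta/2$. ∎

#### A.4.3 Proof of Theorem 4

**Necessity.** Take $\mathcal M,\mathcal M'$ from Section A.4.1, with $\varepsilon/2$ in place of $\varepsilon$. Fix two distinct distributions $Q_0,Q_1$ on $\mathcal X$, and let
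$$\mathcal M_{PQ}=\tfrac12\,\mathcal M\otimes\delta_{Q_0}+\tfrac12\,\mathcal M'\otimes\delta_{Q_1}.$$
Then
$$\mathcal M_{PQ}-\mathcal M_P\otimes\mathcal M_Q=\tfrac14(\mathcal M-\mathcal M')\otimes(\delta_{Q_0}-\delta_{Q_1}).$$
So $\mathrm{HSIC}^{1/2}$ is a fixed positive multiple of $\mathrm{MMD}(\mathcal M,\mathcal M')$, and it exceeds $N^{-\varepsilon}$ for large $N$.

By the same identity, the laws of one pair of records under the joint and product distributions differ by at most $\tau_n(S)$ in total variation. Summing over the $N$ pairs gives the bound on the power.

**Sufficiency.** Let $\varsigma$ be a fair sign. Draw $(P,Q)$ from $\mathcal M_{PQ}$ if $\varsigma=1$, and from $\mathcal M_P\otimes\mathcal M_Q$ otherwise. Then
$$\mathcal D\big(P,\varsigma K(Q,\cdot)\big)=\tfrac12\mathrm{HSIC}^{1/2},\qquad \mathcal D_S\big(P,\varsigma K(Q,\cdot)\big)=\mathcal D\big(Q,\varsigma K_S(P,\cdot)\big).$$

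Let $L=(1/2-\varepsilon)\log N+1$. Draw $S$ by Lemma 5 with parameters $(\varepsilon/4,\beta/4,L)$. Draw $S'$ independently with parameters $(\varepsilon/4,\beta/4,(1+\varepsilon/4)L)$. Pad with zero weights so that both have the same size $m\le Cm_N$.

Apply Lemma 5 first to $(P,\varsigma K(Q,\cdot))$ and then, conditionally on $S$, to $(Q,\varsigma K_S(P,\cdot))$. For large $N$, with probability at least $1-\beta/2$, the criterion for the kernel $K_S\otimes K_{S'}$ satisfies
$$\mathrm{HSIC}_{S,S'}^{1/2}\ge e^{-(1+\varepsilon/4)^2L}\ge N^{-1/2+\varepsilon/2}.$$

With $(Y_i,Y_i')$ the paired records, use the statistic
$$\hat T=\Big\|\frac1N\sum_i\Psi(Y_i)\otimes\Psi(Y_i')-\Big(\frac1N\sum_i\Psi(Y_i)\Big)\otimes\Big(\frac1N\sum_i\Psi(Y'_i)\Big)\Big\|.$$
Replacing empirical sketches by exact ones changes $\hat T$ by at most $4\sqrt{2m/N}$ in expectation. Replacing the three averages by their means costs at most $3/\sqrt N$. Hence (11) holds, conditionally on both sketches, with $\sigma^{2m}\mathrm{HSIC}_{S,S'}^{1/2}$ in place of $\sigma^m\mathrm{MMD}_S$.

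This quantity vanishes under the null, and $\sigma^{2m}=N^{-o(1)}$. The threshold and the argument of Section A.4.2 therefore give level $\alpha$ and power at least $1-\beta$. ∎
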